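# Tight Transition-Dependent Regret Bounds for Adversarial MDPs with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular Markov decision processes (MDPs) with unknown transitions and bandit feedback, with horizon $H$, $S$ states, $A$ actions, and $T$ episodes. Li and Tsuchiya (2026) proved that adversarial losses admit regret $\widetilde O(H\sqrt{SAT})$, a rate that is already unavoidable for stochastic losses. We determine how far this bound can be lowered on favorable transition kernels, and find that the two loss models then separate. We measure a kernel by the variance-weighted quantity $\mathsf C\lesssim H\sqrt{SA}$ that arises in the analysis of stochastic MDPs. In terms of $\mathsf C$, the optimal regret for stochastic losses is $\widetilde\Theta(\mathsf C\sqrt T)$. For adversarial losses, we prove that it is larger by exactly the factor $\min\{H,H\sqrt{SA}/\mathsf C\}^{1/3}$, up to logarithms. In particular, on some kernels, adversarial losses and unknown transitions together cost $H^{1/3}$ times more than either does alone. The lower bound holds even if the kernel is known up to a vanishing relative error and each loss function is announced before its episode. The matching upper bound comes from a form of Thompson sampling that leaves some trajectories unread until it needs them.

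## 1 Introduction

In an episodic MDP, a learner repeatedly chooses a policy and follows it for $H$ steps. We consider the tabular case in which the transition kernel $P$ is fixed and unknown, the losses may change between episodes, and only the losses along the trajectory are observed. Performance is measured by the regret against the best fixed policy.

The worst-case rate for this problem was settled recently. Li and Tsuchiya (2026) obtained regret $\widetilde O(H\sqrt{SAT})$ with high probability, and Zhang (2026) obtained it in expectation. The matching lower bound uses a single fixed loss function (Jin et al., 2018; Domingues et al., 2021). On the worst kernels, therefore, an adversary gains nothing by changing the losses.

On many kernels the rate $H\sqrt{SAT}$ is pessimistic. Analyses for stochastic losses reach it by applying the Cauchy–Schwarz inequality to a sum of the form
$$\sqrt T\sum_{s,a}\sqrt{q(s,a)}\,\bigl(1+\sigma(s,a)\bigr).$$
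Here $q$ is the occupancy measure of a nearly optimal policy, and $\sigma(s,a)$ is the standard deviation of the optimal value of the next state. Let $\mathsf C(P)$ be the largest value of this sum, without the factor $\sqrt T$, over all loss functions and their optimal policies.

The algorithm of Li and Tsuchiya estimates the kernel only up to a fixed relative error and then freezes the estimate. That accuracy also determines $\mathsf C(P)$ up to a constant (Lemma 3.2). It is thus natural to ask whether their result holds neighborhood by neighborhood.

> *Can $H\sqrt{SA}$ be replaced by $\mathsf C(P)$ for adversarial losses? If not, what is the best possible dependence on $\mathsf C(P)$?*

**Table 1.** Regret with unknown transitions and bandit feedback, omitting logarithmic factors and lower-order terms.

| Reference | Losses | Regret | Type of bound |
|---|---|---|---|
| Jin et al. (2020) | adversarial | $HS\sqrt{AT}$ | upper |
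| Li and Tsuchiya (2026), Zhang (2026) | adversarial | $H\sqrt{SAT}$ | upper |
| Jin et al. (2018), Domingues et al. (2021) | stochastic | $H\sqrt{SAT}$ | lower |
| **This work** | stochastic | $\mathsf C\sqrt T$ | upper and lower |
| **This work** | adversarial | $\min\{H,H\sqrt{SA}/\mathsf C\}^{1/3}\,\mathsf C\sqrt T$ | upper and lower |

### 1.1 Contributions of this paper

The replacement is impossible. Define
$$\Phi(c)=c^{2/3}\bigl(H\min\{c,\sqrt{SA}\}\bigr)^{1/3}.$$
For $H^3\sqrt A\le c\le H\sqrt{SA}$ and large $T$, we show that the minimax regret over kernels with $\mathsf C(P)\le c$ is $\widetilde\Theta(\Phi(c)\sqrt T)$. For stochastic losses it is $\widetilde\Theta(c\sqrt T)$. So when stochastic losses allow the worst-case bound to be improved by a factor $\lambda\le H$, adversarial losses allow an improvement by $\lambda^{2/3}$, and in general no more.

The lower bound uses a kernel with $L^2$ separate learning problems. Competing routes prevent any single loss function from making many of them both noisy and relevant. A sequence of loss functions can nevertheless activate $L$ of them in turn, while one policy stays optimal throughout. The learner cannot prepare, because it does not know which problems will be activated.

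The upper bound holds for every kernel and is never larger than $\widetilde O(H\sqrt{SAT})$. Li and Tsuchiya deliver observed *losses* to their learner gradually. We postpone the use of observed *transitions*. A third of the trajectories are stored unread, so they can later serve as fresh samples for whichever value function becomes relevant. This gives two bounds on the regret at each state-action pair, and their product gives the exponent $2/3$. The bound is in expectation and relies on the minimax theorem, so it does not provide an efficient algorithm.

## 2 Related work

Zimin and Neu (2013) obtained regret $\widetilde O(\sqrt{HSAT})$ for adversarial MDPs with known transitions, and Jin et al. (2020) obtained $\widetilde O(HS\sqrt{AT})$ with unknown transitions. The dependence on $S$ was reduced to $\sqrt S$ by Tiapkin et al. (2025) and Schlisselberg et al. (2026) under full information, and by Kulkarni et al. (2026) under bandit feedback. Li and Tsuchiya (2026) and Zhang (2026) then reached the minimax rate. Li et al. (2026a,b) give data-dependent bounds for known and unknown transitions.

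For stochastic losses, variance-aware analyses go back to Azar et al. (2017) and Zanette and Brunskill (2019). The sum behind $\mathsf C$ is displayed, for example, by Zamir et al. (2026, Section 3), and our stochastic upper bound is in the spirit of these works. Wu et al. (2021) study announced, changing rewards with a comparator that also changes. Foster et al. (2022) and Liu et al. (2025) relate adversarial learning to convexified model classes. To our knowledge, the literature contains neither our separation nor its exact size.

Our upper bound uses the Bayesian approach to adversarial regret (Bubeck et al., 2015; Russo and Van Roy, 2016), with a square-root potential as in Lattimore and Szepesvári (2019). Playing the posterior mean of the optimal occupancy measure appears in Tarbouriech et al. (2023). Zhang (2026) also charges second-order errors to squared Hellinger distances. Reading stored data only when necessary, and charging each reading to a potential, is inspired by Hardt and Rothblum (2010) and Dwork et al. (2015).

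## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\iota=\log(eSAT)$. The relation $\lesssim$ hides universal constants. The symbol $\Gamma$ denotes a quantity bounded by a fixed polynomial in $S$, $A$, and $\iota$, and it may change between occurrences. The Hellinger distance is $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2$.

**Episodic tabular MDPs.** We use the model of Li and Tsuchiya (2026). The $S$ states form nonempty layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_{H-1}$, followed by a terminal state, and there are $A\ge2$ actions. For a pair $i=(s,a)$, the row $P_i$ is a distribution on the next layer. The learner knows the layers and $T$.

A Markov policy $\pi$ visits $i$ with probability $q^{P,\pi}_i$. These occupancy measures form a convex set $\mathcal Q(P)$. We write $V^{P,\pi}(s;f)$ for the expected sum of $f$ from $s$ onward. For losses $\ell_1,\dots,\ell_T\in[0,1]^{SA}$ fixed in advance,
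$$\mathrm{Reg}_T=\sum_t\langle q^{P,\pi_t},\ell_t\rangle-\min_\pi\sum_t\langle q^{P,\pi},\ell_t\rangle .$$
The losses are *stochastic* if they are i.i.d. with mean $\mu$, in which case $\mu$ replaces $\ell_t$ in this definition. For every function $V$ that vanishes at the terminal state, telescoping gives
$$\langle q^{P,\pi},\ell\rangle=V(s_0)+\sum_{i=(s,a)}q_i^{P,\pi}\bigl(\ell_i+P_iV-V(s)\bigr).\tag{1}$$

**Complexity of a kernel.** Let $V_{P,\ell}$ be the optimal value function for the loss $\ell$. Define the gap and the standard deviation
$$g_{P,\ell}(i)=\ell_i+P_iV_{P,\ell}-V_{P,\ell}(s)\in[0,H],\qquad \sigma_{P,\ell}(i)=\mathrm{sd}_{P_i}(V_{P,\ell}).$$
The optimal occupancy measures form the convex set $\mathcal Q^*(P,\ell)=\{q\in\mathcal Q(P):\langle q,g_{P,\ell}\rangle=0\}$.

**Definition 3.1.**
$$\mathsf C(P)=\sup_{\ell\in[0,1]^{SA}}\ \max_{q\in\mathcal Q^*(P,\ell)}\ \sum_i\sqrt{q_i}\,\bigl(1+\sigma_{P,\ell}(i)\bigr).$$

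Let $\mathcal B(\bar P,\varepsilon)$ be the set of kernels with $|P_i(s')-\bar P_i(s')|\le\varepsilon\bar P_i(s')$ for all $i$ and $s'$. The next lemma is proved in Appendix C.

**Lemma 3.2.**
1. Every $q\in\mathcal Q(P)$ satisfies $\sum_i\sqrt{q_i}\le\mathsf C(P)$.
2. Any $n$ pairs contribute at most $\frac32H\sqrt n$ to the sum in Definition 3.1. In particular, $\mathsf C(P)\le\frac32H\sqrt{SA}$.
3. If $H\ge2$ and $P\in\mathcal B(\bar P,1/H)$, then $\mathsf C(P)\lesssim\mathsf C(\bar P)\lesssim\mathsf C(P)$.

## 4 Construction and algorithm

Section 4.1 describes the kernel used for the lower bound. Sections 4.2 and 4.3 describe the algorithm used for the upper bound.

### 4.1 A kernel with competing routes

Fix integers $1\le L\le H^{2/3}$ and $W\ge H^3$. Let $d=\lceil\log_2(2L^2)\rceil$ and $h_0=d+3$. We take $H$ large enough that $h_0\le H/2$. The kernel $\bar P$ has the following parts, listed from the last layer to the first.

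- **Chains (layers $h_0,\dots,H-1$).** A chain is a path on which every action moves forward. For each $j\in[L]$ there are $2L$ chains, forming the set $Z_j=\{(j,m,\pm):m\in[L]\}$. There are two more chains, $z_{\rm in}$ and $z_{\rm out}$.
- **Gates and cells (layers $d+1$ and $d+2$).** There is a gate for every subset $Y$ of some $Z_j$ with $|Y|\in\{1,2\}$, and for $Y=\{z_{\rm in}\}$ and $Y=\{z_{\rm out}\}$. At a gate, every action leads to a uniformly random cell of that gate. At a cell, every action leads to a uniformly random chain in $Y$. The *wide* gates $Y_{j,m}=\{(j,m,+),(j,m,-)\}$ have $W$ cells each. Every other gate has one cell.
- **Selectors (layers $1,\dots,d$).** A selector is a deterministic binary tree in which action 1 goes left and the other actions go right. Its $2^d$ exits let the policy choose a gate from a list. For $j\in[L]$, the selector $\mathrm{in}_j$ offers the two-element subsets of $Z_j$, and $\mathrm{out}_j$ offers the singletons of $Z_j$. The selector $\mathrm{in}_0$ offers only $\{z_{\rm in}\}$, and $\mathrm{out}_0$ offers only $\{z_{\rm out}\}$.
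- **Initial state.** Action 1 leads uniformly to one of $\mathrm{in}_0,\dots,\mathrm{in}_L$. The other actions lead uniformly to one of $\mathrm{out}_0,\dots,\mathrm{out}_L$.

Besides the $L^2W$ cells of wide gates, there are at most $1+16L^3+10L^3+4L^2H\le31L^2H$ states. The total is therefore at most $2L^2W$.

A wide gate is noisy when its two chains have very different values. If two wide gates of $\mathrm{in}_j$ are noisy, the gate formed by their two better chains beats at least one of them. If the best gates of many selectors are noisy, action 1 is suboptimal at $s_0$. These two effects give the following bound, proved in Appendix D.

**Lemma 4.1.** $\mathsf C(\bar P)\lesssim H\sqrt{WA/L}\,\log H$.

### 4.2 Initial exploration

Given a collection of episodes, let $M_i$ be the number of visits to $i$ and $\hat P_i$ the empirical row, chosen arbitrarily if $M_i=0$. With $\beta=6S\iota$, define
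$$\mathcal K=\Bigl\{P':D^2(P'_i,\hat P_i)\le\tfrac{\beta}{1+M_i}\ \text{for all } i\Bigr\},\qquad w_i^2=\min\Bigl\{2,\tfrac{4\beta}{1+M_i}\Bigr\},$$
$$\eta(\pi)^2=H\max_{P'\in\mathcal K}\sum_iq_i^{P',\pi}w_i^2 .$$
The confidence set $\mathcal K$ is a product of convex sets, and its $i$-th factor has Hellinger diameter at most $w_i$.

In the first stage, the algorithm plays a policy with $\eta(\pi)>\epsilon:=1/(H^4SA)$ for as long as one exists. Let $\mathcal P$, $r$, and $\mu_0$ be the final values of $\mathcal K$, $w$, and the empirical mean loss. By Cauchy–Schwarz, for all $P'\in\mathcal P$ and all $\pi$,
$$H\langle q^{P',\pi},r^2\rangle\le\epsilon^2,\qquad\langle q^{P',\pi},r\rangle\le\epsilon.\tag{2}$$

In the second stage, the algorithm runs a minimax-optimal strategy for the class $\mathcal P$. For stochastic losses, the class is also restricted to means with $|\mu-\mu_0|\le r$. We number the episodes of the second stage from 1.

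### 4.3 Thompson sampling with sealed episodes

By the minimax theorem, it suffices to give a good second-stage strategy for each prior on the kernel $P$, the comparator $\pi^*$, and the losses. We first allow the strategy two extra operations. It may *check* whether $P$ lies in the current confidence set. It may also *query* a pair $i$, which returns an independent draw from $P_i$.

Let $u=q^{P,\pi^*}$. At any moment, taking expectations under the current posterior, define
$$x_i=\mathbb E[u_i],\qquad\tilde P=\mathbb E[P],\qquad \mathbb E^{(i)}[\,\cdot\,]=\mathbb E[u_i\,\cdot\,]/x_i,$$
$$P_i^\dagger=\mathbb E^{(i)}[P_i],\qquad\chi_i=D(P_i^\dagger,\tilde P_i).$$
If $x_i=0$, set $P_i^\dagger=\tilde P_i$. We call $\mathbb E^{(i)}$ the *tilted posterior*. Thus $\chi_i$ measures how much the belief about $P_i$ would change on learning that the comparator visits $i$.

A subscript $t$ denotes the value at the start of step 3 of episode $t$ below. Let $n_{t,i}=\sum_{k<t}x_{k,i}$. During episode $t$, a pair is *tracked* while $x_i\ge T^{-2/3}$ and $n_{t,i}\ge n_0$. The threshold $1\le n_0\le\Gamma$ is fixed in Lemma B.4. Set $K=500\iota$.

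> **Algorithm 1: Thompson sampling with sealed episodes**
>
> In each episode $t$, do the following, updating the posterior after every observation.
>
> 1. Check whether $P\in\mathcal K_t$, the confidence set of the earlier unsealed episodes of this stage. Stop if it is not.
> 2. While some tracked pair has $\chi_i^2>K/n_{t,i}$, query that pair.
> 3. Let $\pi_t^{\rm ps}(a\mid s)\propto x_t(s,a)$. Let $\bar\ell_t$ be the posterior mean of $\ell_t$, and let $\pi_t^{\rm gr}$ take a zero-gap action for $(\tilde P_t,\bar\ell_t)$ at every state. With probability $1/3$ each:
>    - run $\pi_t^{\rm ps}$ and observe the episode;
>    - run $\pi_t^{\rm gr}$ and observe the episode;
>    - run $\pi_t^{\rm ps}$ and *seal* the episode, leaving it out of the posterior.
>
>    Independently, query each tracked pair with probability $x_{t,i}/100$.

Appendix B adds one more stopping rule, which is triggered with probability at most $1/T$. A real learner assumes that every check succeeds. It answers each query with the oldest unread transition from that pair in a sealed episode. Lemma B.4 shows that these transitions rarely run out.

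## 5 Regret guarantees

Our main result is the following lower bound.

**Theorem 5.1.** *Let $H$ exceed a universal constant, and let $H^3\sqrt A\le c\le H\sqrt{SA}$. There is a kernel $\bar P$ with $S$ states such that $\mathsf C\le c$ throughout $\mathcal B(\bar P,1/H)$ and the following holds. For every $T\ge H^2SA$ and every algorithm, there are $P\in\mathcal B(\bar P,\sqrt{SA/T})$ and losses fixed in advance for which*
$$\mathbb E[\mathrm{Reg}_T]\gtrsim\frac{\Phi(c)\sqrt T}{\log H}.$$
*One policy is optimal for every $\ell_t$, and the bound remains valid if all of $\ell_t$ is revealed before episode $t$. For another choice of $\bar P$, the statement holds with a constant loss sequence and with $c$ in place of $\Phi(c)$.*

It is matched by algorithms that are not told $\mathsf C(P)$.

**Theorem 5.2.** *For adversarial losses, there is an algorithm that satisfies, for every unknown kernel $P$,*
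$$\mathbb E[\mathrm{Reg}_T]\lesssim\iota^{7/6}\,\Phi(\mathsf C(P))\sqrt T+\Gamma .$$
*If the losses are stochastic, or if $P$ is known, there is an algorithm with $\mathbb E[\mathrm{Reg}_T]\lesssim\mathsf C(P)\sqrt{\iota T}+\Gamma$.*

Once $T$ exceeds a fixed polynomial in $S$ and $A$, the two theorems give the minimax rates stated in Section 1.1. Taking $c=\sqrt{SA}$ gives a separation that does not refer to $\mathsf C$.

**Corollary 5.3.** *Let $H$ and $T$ be as above, and let $S\ge H^6$. There is a kernel $\bar P$ such that, for every $\varepsilon\in[\sqrt{SA/T},1/H]$, the minimax regret over $\mathcal B(\bar P,\varepsilon)$ with adversarial losses is $\widetilde\Theta(H^{1/3}\sqrt{SAT})$. It falls to $\widetilde O(\sqrt{SAT})$ if the losses are stochastic or if the kernel is revealed.*

### 5.1 Proof sketch

For Theorem 5.1, we bias one random action in every cell of every wide gate by $\Delta\asymp L\sqrt{WA/T}$. There are $L$ phases, and phase $j$ makes one random wide gate of $\mathrm{in}_j$ noisy and optimal. Each cell of that gate receives $O(T/(L^2W))$ visits in expectation before or during the phase, which is too few to find its biased action. The regret is therefore of order $TH\Delta/L\asymp H\sqrt{WAT}$. Up to a logarithm, this is $\sqrt L$ times the stochastic rate given by Lemma 4.1. The construction needs about $L^2W$ states, and the largest feasible $L$ gives $\Phi$.

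For Theorem 5.2, the main part of the regret is $\sum_{t,i}x_{t,i}\sigma_{t,i}\chi_{t,i}$, where $\sigma_t=\sigma_{\tilde P_t,\bar\ell_t}$. The greedy episodes contribute a negative term, which lets us treat $x_t$ as an optimal occupancy measure. The numbers $a_i=\sum_t\sqrt{x_{t,i}/t}\,\sigma_{t,i}$ then sum to $O(\mathsf C\sqrt T)$.

Step 2 bounds the contribution $R_i$ of pair $i$ by roughly $a_i\sqrt{\Lambda_i}$. Here $\Lambda_i$ is the largest ratio of $x_{t,i}$ to its past average, and it has small expectation because $x_{t,i}$ is a martingale. The queries of step 3 bound $R_i^2$ by roughly $a_i\sqrt{Tb_i}$, where $b_i$ bounds $x_{t,i}\sigma_{t,i}^2$ over time. We multiply the two bounds and apply Hölder's inequality. A law of total variance that holds uniformly over losses (Lemma C.1) controls the $b_i$.

## 6 Conclusion

Adversarial and stochastic losses have the same worst-case regret in tabular MDPs, but this equivalence fails on individual neighborhoods of kernels. In terms of $\mathsf C$, the bound $H\sqrt{SAT}$ can be improved to $\Phi(\mathsf C)\sqrt T$ and no further, up to logarithms. Tightness is over the class of kernels with $\mathsf C(P)\le c$, and particular kernels in that class may be easier. We leave open whether an efficient algorithm attains this rate with high probability. We also leave open the case of adaptive adversaries, who would see the sealed episodes.

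## Appendix A. Notation

Operations on vectors are entrywise. The *excess* of $a$ over $b$ is $\mathrm{ex}(a,b)=\sum_i(a_i-b_i)_+^2$. Its square root satisfies the triangle inequality.

We use the data-processing inequality for $D$, together with $\mathrm{TV}\le D$ and $D^2\le\min\{2,\mathrm{KL}\}$. If $f$ takes values in an interval of length $R$, then
$$|(p'-p)f|\le2\,\mathrm{sd}_p(f)\,D(p,p')+R\,D^2(p,p').\tag{3}$$
To see this, apply $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ to $f-pf$.

For Algorithm 1, $\mathbb E_t$ is the posterior expectation at the start of step 3. Sums over $t$ run over the episodes in which step 3 is executed. A primed sum $\sum'$ is further restricted to pairs that are tracked at the start of that step. We let $\eta_t$ be the larger of $\eta(\pi_t^{\rm ps})$ and $\eta(\pi_t^{\rm gr})$ for the set $\mathcal K_t$.

## Appendix B. Concentration Inequalities and High-Probability Events

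### B.1 Confidence sets

**Lemma B.1** (Li and Tsuchiya, 2026, Lemma B.2). *Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $p_1,\dots,p_n$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_tX_t\le\tfrac32\sum_tp_t+2\log\tfrac1\delta,\qquad\sum_tX_t\ge\tfrac12\sum_tp_t-2\log\tfrac1\delta .$$

**Lemma B.2.** *(i) Let $P',P''\in\mathcal K$, and let $q',q''$ be their occupancy measures under a policy $\pi$. For every layer $h$,*
$$\sum_{i\text{ in layer }h}\bigl(\sqrt{q_i'}-\sqrt{q_i''}\bigr)^2\le H\langle q',w^2\rangle\le\eta(\pi)^2\le6H^3\langle q',w^2\rangle .$$

*(ii) Suppose that the decision to include an episode in the data is made before the episode is run. Let $p_{t,i}$ be the conditional probability that episode $t$ is included and visits $i$. With probability at least $1-2/T$, we have $P\in\mathcal K_t$ for all $t$ and $\sum_{t,i}p_{t,i}w_{t,i}^2\le\Gamma$.*

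*Proof.* (i) Let $P^{(k)}$ equal $P'$ before layer $k$ and $P''$ from layer $k$ onward. The trajectory laws under $P^{(k)}$ and $P^{(k+1)}$ have squared distance $\sum_{i\text{ in layer }k}q_i'D^2(P_i',P_i'')$. The triangle inequality, Cauchy–Schwarz, and data processing give the first inequality. The second holds by definition. For the third, $w_i^2\le2$ gives
$$\langle q'',w^2\rangle\le2\langle q',w^2\rangle+4\|\sqrt{q'}-\sqrt{q''}\|_2^2\le6H^2\langle q',w^2\rangle .$$

(ii) After $M$ samples, $\mathbb P(\mathrm{KL}(\hat P_i\|P_i)>y)\le(M+1)^Se^{-My}$ (Cover and Thomas, 2006, Theorem 11.2.1). Taking $y=3S\iota/M$ and a union bound gives the first claim with probability $1-1/T$.

By Lemma B.1 and a union bound, with probability $1-1/T$ we have $1+\sum_{k<t}p_{k,i}\lesssim\iota(1+M_{t,i})$ for all $t$ and $i$. The second claim now follows from $\sum_tp_{t,i}/(1+\sum_{k<t}p_{k,i})\le2\log(1+T)$. ∎

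### B.2 Properties of Algorithm 1

After a successful check, the posterior is supported on $\mathcal K_t\cap\mathcal P$. Both sets are products of convex sets, so they also contain $\tilde P_t$ and $P_t^\dagger$. Taking expectations in the flow equations of $u$ gives $\sum_ax_t(s',a)=\sum_ix_{t,i}P^\dagger_{t,i}(s')$ for $s'\ne s_0$. Hence
$$x_t=q^{P_t^\dagger,\pi_t^{\rm ps}}.\tag{4}$$

Apply Lemma B.2 with $p_t=(q^{P,\pi_t^{\rm ps}}+q^{P,\pi_t^{\rm gr}})/3$. With probability $1-2/T$, all checks succeed and $\sum_t\eta_t^2\le\Gamma_0$, where $\Gamma_0\le\Gamma$ does not depend on $n_0$. Since $\eta_t^2\le2H^2$ always, we also have $\mathbb E\sum_t\eta_t^2\le\Gamma$.

An *update* is one check, one query in step 2, or the whole of step 3. For an update, let $\delta_i$ be the Hellinger distance between the laws of its observation under the posterior and under the tilted posterior $\mathbb E^{(i)}$. Set $\delta_i=0$ if $x_i=0$, and write $\delta_{t,i}$ for its value in step 3. Let $B_i$ be the sum of $\delta_i^2$ over past updates.

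The additional stopping rule is this: before each update, stop if some tracked pair has $B_i>3\iota$.

**Lemma B.3.** *This rule is triggered with probability at most $1/T$. On every run, step 2 queries pair $i$ at most $n_{t,i}/100$ times in episodes $1,\dots,t$. Moreover,*
$$\sum_t{}'\,\delta_{t,i}^2\le5\iota,\qquad\sum_t{}'\,x_{t,i}\chi_{t,i}^2\le K,\qquad\chi_{t,i}^2\le\frac K{n_{t,i}}\ \text{ for tracked }i.\tag{5}$$

*Proof.* Let $x_i^+$ be the value of $x_i$ after an update. By Bayes' rule, $x_i^+/x_i$ is the likelihood ratio of the two laws that define $\delta_i$. The conditional mean of $\sqrt{x_i^+}$ is therefore $\sqrt{x_i}(1-\delta_i^2/2)$. So $\sqrt{x_i}\,e^{B_i/2}$ is a nonnegative supermartingale that starts at most at 1.

By Ville's inequality and a union bound, with probability $1-1/T$ none of these processes exceeds $SAT$. On this event, $x_i\ge T^{-2/3}$ implies $B_i\le3\iota$.

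By the stopping rule, the updates begun while $i$ is tracked satisfy $\sum\delta_i^2\le3\iota+2\le5\iota$. A query of $i$ in step 2 of an episode $k\le t$ has $\delta_i^2=\chi_i^2>K/n_{t,i}$. This bounds the number of such queries and shows that step 2 terminates. In step 3, data processing gives $\delta_{t,i}^2\ge x_{t,i}\chi_{t,i}^2/100$ for tracked $i$. The last claim is the exit condition of step 2. ∎

**Lemma B.4.** *For a suitable $n_0\le\Gamma$, the real learner and Algorithm 1 can be coupled so that, with probability $1-O(1/T)$, neither stops and both play the same policies.*

*Proof.* Give each pair an infinite list of independent draws from $P_i$. Let sealed episodes take their transitions from these lists in order, and let the $k$-th query of $i$ return the $k$-th entry of its list. Given $P$, the losses and the comparator are independent of the lists. Algorithm 1 sees the lists only through queries, so its queries have the required law.

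The two learners agree until Algorithm 1 stops, or until a query asks for an entry that no earlier sealed episode has used. Call the latter event a *shortage*. Stopping has probability at most $3/T$.

Before the first shortage, each sealed episode uses unread entries, so Lemma B.1 applies to its visits. By (4) and Lemma B.2(i), $q_i^{P,\pi_k^{\rm ps}}\ge x_{k,i}/2-\eta_k^2$. Thus, with probability $1-O(1/T)$, the following two statements hold for all $i$ and all $t$ up to the first shortage.

- Sealed episodes before $t$ visit $i$ at least $n_{t,i}/12-O(\Gamma_0+\iota)$ times.
- Episodes up to $t$ query $i$ at most $n_{t,i}/100+3n_{t,i}/200+O(\iota)=n_{t,i}/40+O(\iota)$ times.

Queries occur only when $n_{t,i}\ge n_0$. Taking $n_0$ to be a large constant multiple of $\Gamma_0+\iota$ rules out a shortage on this event. If the simulation stops or becomes undefined, the real learner plays arbitrarily. ∎

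## Appendix C. Auxiliary Lemmas

*Proof of Lemma 3.2.* For part 1, take $\ell=0$.

For part 2, let $q\in\mathcal Q^*(P,\ell)$ and $V=V_{P,\ell}$. The total loss of a trajectory equals $V(s_0)$ plus the martingale differences $V(s_{h+1})-P_{(s_h,a_h)}V$. Its variance is therefore $\sum_iq_i\sigma_{P,\ell}(i)^2$, which is at most $H^2/4$. Also $\sum_iq_i=H$. Now apply Cauchy–Schwarz.

For part 3, fix $\ell$, let $V=V_{P,\ell}$, and set $\ell'_i=(1+\ell_i+(P_i-\bar P_i)V)/3\in[0,1]$. The Bellman equations give $V_{\bar P,\ell'}=(V+H-h)/3$ on layer $h$, and $g_{\bar P,\ell'}=g_{P,\ell}/3$. The two kernels have the same support, so the two problems have the same optimal policies. Their occupancy measures agree within a factor $(1-1/H)^{-H}\le4$. Their variances of any function agree within a factor 2. This proves the first inequality, and exchanging the kernels proves the second. ∎

Fix a kernel $P_0$. For a policy $\pi$, define
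$$\zeta_i^\pi=q_i^{P_0,\pi}\sup_{\ell\in[0,1]^{SA}}\mathrm{Var}_{P_{0,i}}\bigl(V^{P_0,\pi}(\cdot\,;\ell)\bigr).$$
The loss in the supremum may differ from pair to pair. The next lemma shows that this costs only a logarithm in the law of total variance.

**Lemma C.1.** $\sum_i\zeta_i^\pi\le\frac12H^2\log S$.

*Proof.* Let $i$ lie in layer $h$. Let $\rho_k(\cdot\mid i)$ and $\rho_k(\cdot\mid s')$ be the laws of $s_k$ under $(P_0,\pi)$, starting from $i$ and from $s'\in\mathcal S_{h+1}$ respectively. For any $\ell$ and $V=V^{P_0,\pi}(\cdot\,;\ell)$, Pinsker's inequality gives
$$\bigl(V(s')-P_{0,i}V\bigr)^2\le\Bigl(\sum_{h<k<H}\mathrm{TV}\bigl(\rho_k(\cdot\mid s'),\rho_k(\cdot\mid i)\bigr)\Bigr)^2\le\frac H2\sum_{h<k<H}\mathrm{KL}\bigl(\rho_k(\cdot\mid s')\,\|\,\rho_k(\cdot\mid i)\bigr).$$
The right side does not depend on $\ell$. Average it over $(i,s')$ in layer $h$. By the Markov property, the $k$-th divergence becomes
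$$\mathrm{Ent}(s_k\mid s_h,a_h)-\mathrm{Ent}(s_k\mid s_{h+1})\le\mathrm{Ent}(s_k\mid s_h)-\mathrm{Ent}(s_k\mid s_{h+1}),$$
where $\mathrm{Ent}$ is Shannon entropy. For each $k$, the sum over $h<k$ telescopes to at most $\log S$. ∎

The next lemma transfers variances from the posterior model to a fixed kernel.

**Lemma C.2.** *Assume (2). Let $P_0,\tilde P,P'\in\mathcal P$, and let $\ell,\ell_0$ be losses with $|\ell-\ell_0|\le r$. Write $g=g_{\tilde P,\ell}$ and $\sigma=\sigma_{\tilde P,\ell}$. There is a loss $\ell^\circ$, depending only on $(P_0,\ell_0)$, with the following property. For every $\pi$ and $q=q^{P',\pi}$, some $q^\circ\in\mathcal Q^*(P_0,\ell^\circ)$ satisfies*
$$\mathrm{ex}\bigl(\sqrt q\,\sigma,\ 2\sqrt{q^\circ}\,\sigma_{P_0,\ell^\circ}\bigr)+\mathrm{ex}\bigl(\sqrt q\,\sigma,\ \sqrt{\zeta^\pi}\bigr)\lesssim H^3\langle q,g\rangle+\frac1{SA}.$$

*Proof.* Let $V=V_{\tilde P,\ell}$ and $q_0=q^{P_0,\pi}$. Let $V_0,g_0,\sigma_0$ belong to $(P_0,\ell_0)$. Write $\|\cdot\|_i$ for the norm of $L_2(P_{0,i})$.

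*Step 1: changing the model.* For any policy $\pi'$, apply (1) under $P_0$, started at $s$, to the function $V^{\tilde P,\pi'}(\cdot\,;\ell)$. This gives
$$\bigl|V^{\tilde P,\pi'}(s;\ell)-V^{P_0,\pi'}(s;\ell_0)\bigr|\le V^{P_0,\pi'}(s;2Hr).\tag{6}$$
Hence $|V-V_0|\le U:=\max_{\pi'}V^{P_0,\pi'}(\cdot\,;2Hr)$. One policy attains this maximum at all states. Switching from $\pi$ to that policy at layer $h$ and using (2) gives $\sum_{s\in\mathcal S_h}q_0(s)U(s)\le2H\epsilon$. Since also $|V-V_0|\le H$,
$$\sum_iq_{0,i}\|V-V_0\|_i^2\le2H^3\epsilon .$$

The triangle inequality gives
$$\sigma_i\le\mathrm{sd}_{P_{0,i}}(V)+Hr_i\le\sigma_{0,i}+\|V-V_0\|_i+Hr_i .$$
Lemma B.2(i) gives $\|\sqrt q-\sqrt{q_0}\|_2^2\le H\epsilon^2$. Combining these bounds with (2), we obtain
$$\mathrm{ex}(\sqrt q\,\sigma,\sqrt{q_0}\,\sigma_0)\lesssim H^3\epsilon.\tag{7}$$

By (1), we have $\langle q_0,g_0\rangle=\langle q_0,\ell_0\rangle-V_0(s_0)$ and $\langle q,g\rangle=\langle q,\ell+(\tilde P-P')V\rangle-V(s_0)$. Inequality (6) also holds with $P'$ in place of $\tilde P$. Therefore (2) yields
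$$\langle q_0,g_0\rangle\le\langle q,g\rangle+5H\epsilon.\tag{8}$$

*Step 2: removing small gaps.* Let $\ell^\circ=\frac12(1+\ell_0-\min\{g_0,1\})\in[0,1]^{SA}$. Under $P_0$, its optimal value on layer $h$ is $\frac12(V_0+H-h)$. Its gaps are $\frac12(g_0-1)_+$, and $\sigma_{P_0,\ell^\circ}=\sigma_0/2$.

Modify $\pi$ by replacing each action with $g_0>1$ by an action with $g_0=0$. The resulting occupancy measure $q^\circ$ lies in $\mathcal Q^*(P_0,\ell^\circ)$. The original and modified trajectories can be coupled to differ with probability at most $\langle q_0,g_0\rangle$. Hence
$$\mathrm{ex}(\sqrt{q_0}\,\sigma_0,\sqrt{q^\circ}\,\sigma_0)\le H^2\sum_i(q_{0,i}-q_i^\circ)_+\le H^3\langle q_0,g_0\rangle.\tag{9}$$

*Step 3: comparing with the value of $\pi$.* We have $V_0=V^{P_0,\pi}(\cdot\,;\ell_0)-U'$, where $U'=V^{P_0,\pi}(\cdot\,;g_0)\in[0,H]$. Therefore
$$\mathrm{ex}(\sqrt{q_0}\,\sigma_0,\sqrt{\zeta^\pi})\le\sum_iq_{0,i}\|U'\|_i^2\le H\sum_sq_0(s)U'(s)\le H^2\langle q_0,g_0\rangle.\tag{10}$$
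Combine (7)–(10) and use $H^4\epsilon=1/(SA)$. ∎

## Appendix D. Proof of Theorem 5.1

### D.1 Bounding the complexity of the kernel

*Proof of Lemma 4.1.* Fix $\ell$ and $q\in\mathcal Q^*(\bar P,\ell)$, and let $V=V_{\bar P,\ell}$. By Lemma 3.2, the pairs outside the cells of wide gates contribute at most
$$\tfrac32H\sqrt{31L^2HA}\le9H\sqrt{WA/L},$$
where we used $L^3H\le W$.

Let $v(z)$ be the optimal value at the start of chain $z$, and let $v(Y)$ be its average over $z\in Y$. Let $v_j^{(1)}\le v_j^{(2)}$ be the minima of $v(Y)$ over the subsets of $Z_j$ of size one and of size two. Let $p_{j,m}$ be the probability under $q$ of visiting $Y_{j,m}$, so that $\sum_mp_{j,m}\le1/L$.

Every pair at a cell of $Y_{j,m}$ has standard deviation
$$\sigma_{j,m}=v(Y_{j,m})-\min_{z\in Y_{j,m}}v(z).$$
By Cauchy–Schwarz, the cells of wide gates contribute at most
$$\sqrt{WA}\sum_{j,m}\sqrt{p_{j,m}}\,(1+\sigma_{j,m}).\tag{11}$$

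The loss collected before the chains lies in $[0,h_0]$. If $p_{j,m}>0$, a path of zero-gap actions leads from $\mathrm{in}_j$ to $Y_{j,m}$. Thus
$$v(Y_{j,m})\le V(\mathrm{in}_j)\le v_j^{(2)}+h_0.\tag{12}$$
In particular, $\sigma_{j,m}\le v_j^{(2)}-v_j^{(1)}+h_0$.

Suppose that also $p_{j,m'}>0$ for some $m'\ne m$. The better chains of the two gates form a two-element subset of $Z_j$, so (12) gives
$$v_j^{(2)}\le v_j^{(2)}+h_0-\tfrac12(\sigma_{j,m}+\sigma_{j,m'}).$$
In this case every visited wide gate of $\mathrm{in}_j$ has $\sigma_{j,m}\le2h_0$, and $\sum_m\sqrt{p_{j,m}}\le1$. Whether one or several wide gates are visited, we conclude that
$$\sum_m\sqrt{p_{j,m}}\,(1+\sigma_{j,m})\le\frac{v_j^{(2)}-v_j^{(1)}}{\sqrt L}+3h_0 .$$

If (11) is nonzero, then action 1 is optimal at $s_0$. Comparing it with action 2 gives
$$\frac{v(z_{\rm in})+\sum_jv_j^{(2)}}{L+1}\le h_0+\frac{v(z_{\rm out})+\sum_jv_j^{(1)}}{L+1}.$$
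Hence $\sum_j(v_j^{(2)}-v_j^{(1)})\le H+2Lh_0$, and (11) is at most $\sqrt{WA}\,(H/\sqrt L+5h_0L)$. The lemma follows from $L\le H/\sqrt L$ and $h_0\lesssim\log H$. ∎

### D.2 Bounding the regret from below

**Lemma D.1.** *Let $2L^2W\le S$ and $T\ge H^2SA$. For every algorithm, even one that sees $\ell_t$ before episode $t$, there are $P\in\mathcal B(\bar P,\sqrt{SA/T})$ and losses with a common optimal policy such that $\mathbb E[\mathrm{Reg}_T]\gtrsim H\sqrt{WAT}$. If $L=1$, the loss sequence is constant.*

*Proof.* We draw the instance at random. Let
$$\Delta=\tfrac1{32}\sqrt{L(L+1)WA/T}\le\sqrt{SA/T}.$$
For every cell $s$ of every wide gate $Y_{j,m}$, draw an action $a^*(s)$ uniformly. Let this action lead to $(j,m,\pm)$ with probability $(1\pm\Delta)/2$. All other rows agree with $\bar P$. Also draw $m_1,\dots,m_L$ uniformly from $[L]$. All draws are independent.

There are $L$ phases of $\lfloor T/L\rfloor$ episodes, and any remaining episodes have zero loss. In phase $j$, the loss is 1 on every chain other than $z_{\rm in}$ and $(j,m_j,+)$, and it is 0 elsewhere.

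*Regret in one episode.* In phase $j$, consider the probability of reaching one of the two loss-free chains. After action 1 at $s_0$, the selector $\mathrm{in}_0$ contributes $1/(L+1)$. The selector $\mathrm{in}_j$ contributes at most $1/(2(L+1))$, apart from the bias. After any other action at $s_0$, the probability is at most $1/(L+1)$. Each cell of $Y_{j,m_j}$ is visited with probability at most $1/((L+1)W)$. So under any policy $\pi$, the probability is at most
$$\frac1{2(L+1)}\Bigl(3+\frac\Delta W\sum_{s\text{ cell of }Y_{j,m_j}}\pi(a^*(s)\mid s)\Bigr).$$

Consider the policy that takes action 1, selects $Y_{j,m_j}$ at each $\mathrm{in}_j$, and plays $a^*$. It attains the largest possible value $(3+\Delta)/(2(L+1))$ in every phase. The regret of an episode $t$ in phase $j$ is therefore at least
$$\frac{(H-h_0)\Delta}{2(L+1)}\cdot\frac1W\sum_{s\text{ cell of }Y_{j,m_j}}\bigl(1-\pi_t(a^*(s)\mid s)\bigr).\tag{13}$$

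*Number of visits to a cell.* Fix such an episode $t$ and an index $l\in[W]$. Let $s$ be the $l$-th cell of $Y_{j,m_j}$, and let $N$ be its number of visits before episode $t$.

An episode visits the $l$-th cell of some gate $Y_{j,m}$, $m\in[L]$, with probability at most $1/((L+1)W)$. The history before phase $j$ is independent of $m_j$, so it contributes at most $T/(L(L+1)W)$ to $\mathbb E[N]$. Phase $j$ has at most $T/L$ episodes, so it contributes at most the same amount. With $n=32T/(L(L+1)W)$, Markov's inequality gives $\mathbb P(N>n)\le1/16$.

*Identifying the biased action.* We use the change of measure of Auer et al. (2002). Draw $\hat a\sim\pi_t(\cdot\mid s)$, and condition on all draws of the instance except $a^*(s)$. Let $\mathbb P_0$ be the law of the interaction with no bias at $s$. Let $\mathbb P_a$ be the law in which action $a$ is biased only during the first $\lfloor n\rfloor$ visits to $s$.

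The event $\{\hat a=a,\ N\le n\}$ has the same probability under $\mathbb P_a$ as in the instance with $a^*(s)=a$. The chain rule gives
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le-\tfrac n2\log(1-\Delta^2)\le n\Delta^2 .$$
By Pinsker's and Jensen's inequalities,
$$\mathbb E[\pi_t(a^*(s)\mid s)]\le\frac1{16}+\frac1A+\sqrt{\frac{n\Delta^2}{2A}}\le\frac1{16}+\frac12+\frac18<\frac34 .$$

The phases contain at least $T/2$ episodes. Summing (13) over them gives expected regret at least $TH\Delta/(32(L+1))\ge H\sqrt{WAT}/1500$. Some realization of the instance attains this bound. ∎

### D.3 Proof of the theorem

By Lemmas 3.2 and 4.1, there is a universal $C_1\ge2$ such that $\mathsf C\le C_1H\sqrt{WA/L}\,\log H$ throughout $\mathcal B(\bar P,1/H)$. Set
$$c'=\frac c{C_1\log H},\qquad L=\Bigl\lfloor\min\Bigl\{H,\frac{H\sqrt{SA/2}}{c'}\Bigr\}^{2/3}\Bigr\rfloor,\qquad W=\Bigl\lfloor\frac{Lc'^2}{H^2A}\Bigr\rfloor .$$
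For large $H$, the assumptions on $c$ give $L\ge1$ and $W\ge H^3$. Moreover, $2L^2W\le2L^3c'^2/(H^2A)\le S$. We add unreachable states to obtain exactly $S$ states, which does not change $\mathsf C$.

The choice of $W$ ensures that $\mathsf C\le c$ throughout $\mathcal B(\bar P,1/H)$. Lemma D.1 gives
$$\mathbb E[\mathrm{Reg}_T]\gtrsim H\sqrt{WAT}\gtrsim c'\sqrt{LT}\gtrsim\Phi(c')\sqrt T\gtrsim\frac{\Phi(c)\sqrt T}{\log H}.$$
For the statement about constant losses, take $L=1$ and define $W$ by the same formula. ∎

## Appendix E. Proof of Theorem 5.2

### E.1 Reduction to a prior

By Lemma B.2, with probability $1-2/T$ the first stage lasts at most $\Gamma/\epsilon^2$ episodes and keeps $P$ in its confidence set. For stochastic losses, Hoeffding's inequality also gives $|\mu-\mu_0|\le r$ with probability $1-1/T$. The first stage and these failure events therefore cost at most $\Gamma$ in expectation. If $P$ is known, we skip the first stage and take $\mathcal P=\{P\}$ and $r=0$.

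In the second stage, the learner replaces each observed loss by an independent Bernoulli variable with that mean. This preserves the expected regret against a fixed comparator, and it preserves the i.i.d. property. We may thus assume that losses are binary.

Consider the game in which the adversary picks $P\in\mathcal P$, a deterministic comparator $\pi^*$, and a loss sequence. In the stochastic case it picks an admissible loss distribution in place of the sequence. The payoff is the expected regret against $\pi^*$.

Restrict $P$ to a net in $\mathcal P$ with row-wise total variation accuracy $(HT)^{-2}$. By coupling, moving a kernel to the net changes the payoff of any strategy by at most 2. The variable $\theta=(P,\pi^*)$ then takes at most $e^\Gamma$ values.

Every strategy of the learner is a mixture of finitely many deterministic strategies. By the minimax theorem, the value of the game is the supremum of the optimal Bayesian regret over finitely supported priors.

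Fix such a prior and an arbitrary $P_0\in\mathcal P$, and write $\mathsf C=\mathsf C(P_0)$. We bound the Bayesian regret $\mathrm{BReg}$ of the learner of Lemma B.4 in terms of $\mathsf C$. This bounds the value of the game for every choice of $P_0$, including the true kernel.

### E.2 Regret decomposition

Let $V_t,g_t,\sigma_t$ belong to $(\tilde P_t,\bar\ell_t)$, and let $G=\sum_t\langle x_t,g_t\rangle$.

**Lemma E.1.**
$$\mathrm{BReg}\le\mathbb E\Bigl[2\sum_{t,i}{}'\,x_{t,i}\sigma_{t,i}\chi_{t,i}-\frac G6\Bigr]+O\bigl(\mathsf C\sqrt{\iota T}\bigr)+\Gamma T^{1/3}.$$

*Proof.* By Lemma B.4, it suffices to bound the regret of the episodes that Algorithm 1 executes, at an additional cost of $O(H)$.

Let $I_t$ be the mutual information, under the posterior, between $\theta$ and the observation of step 3. Put $e_t=I_t+\eta_t^2$. The chain rule and Appendix B.2 give $\mathbb E\sum_te_t\le\Gamma$.

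Fix $t$, and drop it from the subscripts of posterior quantities. Let $\lambda_i=\mathbb E_t[\ell_t(i)\mid\theta]$ and $\xi_i=\lambda_i-\bar\ell_i$. For $q=q^{P,\pi}$ with $\pi\in\{\pi^{\rm ps},\pi^{\rm gr},\pi^*\}$, identity (1) gives
$$\mathbb E_t\langle q,\ell_t\rangle=V(s_0)+\mathbb E_t\sum_iq_i\bigl(g_i+\xi_i+(P_i-\tilde P_i)V\bigr).\tag{14}$$

*The learner.* Let $\pi\in\{\pi^{\rm ps},\pi^{\rm gr}\}$, $q=q^{P,\pi}$, and $y=q^{P^\dagger,\pi}$. Lemma B.2(i) gives $|\sqrt{q_i}-\sqrt{y_i}|\le\eta$, so
$$|q_i-y_i|\le2\eta\sqrt{y_i}+\eta^2.\tag{15}$$

Consider the event that step 3 chooses the unsealed option for $\pi$, visits $i$, and sees loss 1. Given $\theta$, its probability is $q_i\lambda_i/3$. Data processing and $D^2\le\mathrm{KL}$ show that the posterior standard deviation of $\sqrt{q_i\lambda_i}$ is at most $\sqrt{3I}$. Squaring is 2-Lipschitz on $[0,1]$, so
$$\sqrt{y_i\,\mathbb E_t\xi_i^2}\le2\,\mathrm{sd}\bigl(\sqrt{y_i\lambda_i}\bigr)\le2(\sqrt{3I}+\eta)\le4\sqrt{e_t}.\tag{16}$$

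Both $\xi_i$ and $(P_i-\tilde P_i)V$ have posterior mean zero. We may therefore replace their coefficient $q_i$ in (14) by $q_i-y_i$. We also have $|(P_i-\tilde P_i)V|\le H\min\{1,w_i\}$ and $\sqrt{y_i}\,w_i\le\eta$. Hence (15) and (16) give
$$|\mathbb E_t[q_i\xi_i]|\le9e_t,\qquad|\mathbb E_t[q_i(P_i-\tilde P_i)V]|\le3He_t.\tag{17}$$

The greedy policy has $\langle q,g\rangle=0$. For $\pi^{\rm ps}$, equation (4) gives $y=x$, and thus $q_i\le\frac54x_i+5\eta^2$. This policy is played with probability $2/3$. The expected loss of the learner is therefore at most
$$V(s_0)+\tfrac56\langle x,g\rangle+O(HSA\,e_t).$$

*The comparator.* By (14), its expected loss is
$$V(s_0)+\langle x,g\rangle+\sum_i\Bigl(\mathbb E_t[u_i\xi_i]+x_i(P_i^\dagger-\tilde P_i)V\Bigr).$$
An untracked pair contributes at most $2Hx_i$ in absolute value to the last sum. Over all episodes, this amounts to at most $2H(T^{1/3}+n_0+1)$ per pair.

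For a tracked pair, (3) gives
$$|x_i(P_i^\dagger-\tilde P_i)V|\le2x_i\sigma_i\chi_i+Hx_i\chi_i^2 .$$
By (5), the second terms sum to at most $\Gamma$ over all episodes and pairs.

It remains to bound $\mathbb E_t[u_i\xi_i]=x_i\mathbb E^{(i)}[\xi_i]$ for tracked $i$. Let $Z=\ell_t(i)-\bar\ell_i$ if step 3 chooses its first option and visits $i$, and let $Z=0$ otherwise. With $q=q^{P,\pi^{\rm ps}}$, we have $\mathbb E_t[Z\mid\theta]=q_i\xi_i/3$. Therefore
$$\mathbb E_t[u_i\xi_i]=3\bigl(\mathbb E^{(i)}Z-\mathbb E_tZ\bigr)+\mathbb E_t[q_i\xi_i]-\mathbb E^{(i)}[(q_i-x_i)\xi_i].$$
We bound the three terms in absolute value.

- Since $\mathrm{sd}(Z)\le\sqrt{x_i}+\eta$, inequality (3) bounds the first by $6(\sqrt{x_i}+\eta)\delta_i+3\delta_i^2$.
- By (17), the second is at most $9e_t$.
- Since $u_i\le1$, inequality (16) gives $\mathbb E^{(i)}|\xi_i|\le(\mathbb E_t\xi_i^2/x_i)^{1/2}\le4\sqrt{e_t}/x_i$. By (15), the third is at most $9e_t/\sqrt{x_i}\le9T^{1/3}e_t$.

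Altogether, $|\mathbb E_t[u_i\xi_i]|\lesssim\sqrt{x_i}\,\delta_i+\delta_i^2+T^{1/3}e_t$. The last two terms sum to at most $\Gamma T^{1/3}$ in expectation.

For the first term, (4) and Lemma B.2(i), applied to $\mathcal P$, give $\sqrt{x_{t,i}}\le(q_i^{P_0,\pi_t^{\rm ps}})^{1/2}+\epsilon$. Using (5), the convexity of $\mathcal Q(P_0)$, and Lemma 3.2, we obtain
$$\sum_{t,i}{}'\sqrt{x_{t,i}}\,\delta_{t,i}\le\sqrt{5\iota}\sum_i\Bigl(\sum_tx_{t,i}\Bigr)^{1/2}\le\sqrt{5\iota T}\,(\mathsf C+SA\epsilon)\lesssim\mathsf C\sqrt{\iota T}.\qquad∎$$

### E.3 Absorbing suboptimal actions

Let $z_{t,i}=\mathbb E_t[\zeta_i^{\pi^*}]$. We apply Lemma C.2 with $(\tilde P,\ell)=(\tilde P_t,\bar\ell_t)$. For adversarial losses we take $\ell_0=\bar\ell_t$. For stochastic losses we take $\ell_0=\mu_0$, which is allowed because $\bar\ell_t=\mathbb E_t[\mu]$.

First use $(P',\pi)=(P_t^\dagger,\pi_t^{\rm ps})$. This gives $\ell_t^\circ$ and $q_t^\circ$, and it bounds the excess of $\sqrt{x_t}\,\sigma_t$ over $2\sqrt{q_t^\circ}\,\sigma_{P_0,\ell_t^\circ}$.

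Next use $(P',\pi)=(P,\pi^*)$. This bounds the excess of $\sqrt u\,\sigma_t$ over $\sqrt{\zeta^{\pi^*}}$. Minkowski's inequality in each coordinate gives
$$\mathrm{ex}(\sqrt{x_t}\,\sigma_t,\sqrt{z_t})\le\mathbb E_t\,\mathrm{ex}\bigl(\sqrt u\,\sigma_t,\sqrt{\zeta^{\pi^*}}\bigr).$$
Hence the vector $f_t=\min\{2\sqrt{q_t^\circ}\,\sigma_{P_0,\ell_t^\circ},\ \sqrt{z_t}\}$ satisfies
$$\mathrm{ex}(\sqrt{x_t}\,\sigma_t,f_t)\lesssim H^3\langle x_t,g_t\rangle+\frac1{SA},\qquad\sum_if_{t,i}\le2\mathsf C .$$

Put $R_i=\sum_t'f_{t,i}\sqrt{x_{t,i}}\,\chi_{t,i}$. By Cauchy–Schwarz and (5),
$$\sum_{t,i}{}'\,x_{t,i}\sigma_{t,i}\chi_{t,i}\le\sum_iR_i+O\Bigl(\sqrt{K(H^3SA\,G+T)}\Bigr)\le\sum_iR_i+\frac G{12}+O(\sqrt{\iota T})+\Gamma .$$
Substitute this into Lemma E.1 and use $\Gamma T^{1/3}\le\sqrt T+\Gamma^3$. The terms in $G$ cancel, leaving
$$\mathrm{BReg}\lesssim\mathbb E\sum_iR_i+\mathsf C\sqrt{\iota T}+\Gamma.\tag{18}$$

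### E.4 Proof of the theorem

*Known kernel.* Here $\chi_{t,i}=0$, so (18) is the claimed bound.

*Stochastic losses.* Here $\ell_t^\circ=\ell^\circ$ does not depend on $t$. By (5) and the convexity of $\mathcal Q^*(P_0,\ell^\circ)$,
$$\sum_iR_i\le2\sqrt K\sum_i\sigma_{P_0,\ell^\circ}(i)\Bigl(\sum_tq_{t,i}^\circ\Bigr)^{1/2}\le2\mathsf C\sqrt{KT}.$$
The claim follows from (18).

*Adversarial losses.* Define
$$a_i=\sum_t{}'\frac{f_{t,i}}{\sqrt t},\qquad b_i=\max_tz_{t,i},\qquad\Lambda_i=\max_{t:\ i\text{ tracked}}\frac{t\,x_{t,i}}{n_{t,i}},$$
where an empty maximum is 0. Then $\sum_ia_i\le4\mathsf C\sqrt T$. The last two bounds in (5) give
$$R_i\le\sqrt{K\Lambda_i}\,a_i,\qquad R_i^2\le K\sum_t{}'f_{t,i}^2\le K\sqrt{Tb_i}\,a_i .$$
Multiplying these, we get $R_i^3\le K^{3/2}a_i^2\sqrt{T\Lambda_ib_i}$. Hölder's inequality and Cauchy–Schwarz now give
$$\mathbb E\sum_iR_i\le\sqrt{KT}\,(4\mathsf C)^{2/3}\Bigl(\sum_i\sqrt{\mathbb E[\Lambda_i]\,\mathbb E[b_i]}\Bigr)^{1/3}.\tag{19}$$

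To bound $\mathbb E[\Lambda_i]$, fix $\lambda>0$. Let $E_k$ be the event that step 3 of episode $k$ is executed and $x_i$ later exceeds $\lambda x_{k,i}/4$. Since $x_i$ is a nonnegative martingale, $\mathbb P(E_k)\le4/\lambda$.

Suppose that $t\,x_{t,i}>\lambda n_{t,i}$ while $i$ is tracked. Then $t\ge2$, and at least half of the indices $k<t$ satisfy
$$x_{k,i}\le\frac{2n_{t,i}}{t-1}<\frac{4x_{t,i}}\lambda .$$
It follows that $\sum_k\mathbf 1_{E_k}/k\ge1/2$. Markov's inequality gives $\mathbb P(\Lambda_i>\lambda)\le8\iota/\lambda$. Since $\Lambda_i\le T$, integration gives $\mathbb E[\Lambda_i]\lesssim\iota^2$.

To bound $\mathbb E[b_i]$, let $\bar\zeta_i=\mathbb E[\zeta_i^{\pi^*}]$. The maximal inequality gives $\mathbb P(b_i>\lambda)\le\bar\zeta_i/\lambda$. Since $b_i\le H^2$, integration gives $\mathbb E[b_i]\lesssim(SA)^{-2}+\iota\bar\zeta_i$.

Lemma C.1 and Cauchy–Schwarz give $\sum_i\sqrt{\bar\zeta_i}\le H\sqrt{SA\iota}$. Also $\bar\zeta\le H^2\,\mathbb E[q^{P_0,\pi^*}]$, and this expectation lies in $\mathcal Q(P_0)$. So Lemma 3.2 gives $\sum_i\sqrt{\bar\zeta_i}\le H\mathsf C$. Therefore
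$$\sum_i\sqrt{\mathbb E[\Lambda_i]\,\mathbb E[b_i]}\lesssim\iota^2H\min\{\mathsf C,\sqrt{SA}\}.$$

By (19), $\mathbb E\sum_iR_i\lesssim\iota^{7/6}\Phi(\mathsf C)\sqrt T$. Finally, $\mathsf C\lesssim\Phi(\mathsf C)$ by Lemma 3.2, so (18) completes the proof. ∎
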